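# A Classification of the Order-Independent Soft Constraints That Admit Finite-Dimensional Hamilton–Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hamilton–Jacobi reachability has recently been extended to soft constraints by adding a state that records a violation budget. This paper determines how far such state augmentation can go. We consider soft constraints that depend only on how long each depth of violation lasts, and that are monotone, closed, and tolerant of sufficiently brief excursions. Auxiliary states may be any recursively updated functions of the trajectory that vary continuously under small changes of pace. We prove that $k$ such states suffice in every reach–avoid game if and only if the constraint is a condition on $k$ integrals of nondecreasing cost rates. These rates may be discontinuous. Nevertheless, every such constraint has a Lipschitz value function whose sign, where nonzero, decides the game. It is the unique Lipschitz viscosity solution of a variational inequality in which the violation threshold is shifted by the unknown itself. Smoothing this equation over a width $\epsilon$ changes the solution by at most $\epsilon$, whereas the existing regularization can accept an open set of infeasible states for every $\epsilon$. As applications, a staircase rating with $k$ steps needs exactly $k$ states, while strictly decreasing rating curves and conditional value-at-risk need infinitely many. For a scalar violation depth, $k$ time budgets always achieve tolerance $1/k$, which is optimal in the worst case up to a constant factor.

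## I. Introduction

Many operating limits of safety-critical systems may be exceeded for a while. An engine may run above its continuous rating, a battery may leave its preferred temperature range, and an aircraft in an emergency may fly outside its recommended speeds. Whether such behavior is acceptable depends on the whole trajectory.

Hamilton–Jacobi (HJ) reachability [3]–[5] requires that the outcome of a task be determined by a finite-dimensional state and the future inputs. Mballo, Lee, and Tomlin [1] met this requirement for a bound on the total violation time by adding one budget state. They handled the resulting discontinuity by regularization, and proposed other types of soft constraints and violation metrics as future work. Integrals of a Lipschitz violation cost were then treated in [2].

Many specifications are not stated as integrals. An interconnection standard may limit the cumulative time above each of several voltage levels [9], and a designer may bound the average of the worst few seconds of a maneuver. One might hope to track such a requirement with a few well-chosen nonlinear filters, clocks, or running maxima. The number of states matters, since grid-based computation is exponential in it.

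This paper shows that, for metrics that ignore the order of violations, no such construction improves on budgets. It then gives a well-posed HJ equation for every constraint in this class that budgets can express.

### A. Contributions

The results concern the soft constraints of Definition 1 and the augmentations of Definition 3.

1. We prove that $k$ auxiliary states suffice for all games exactly when the constraint is a condition on $k$ integrals of nondecreasing cost rates (Theorem 1). Necessity holds even if the states are redesigned for each plant and each positive tolerance. We assume no regularity of the states in the violation depth, not even measurability.

2. For every such constraint we construct a Lipschitz value function and characterize it by an HJ–Isaacs variational inequality (HJI-VI) with $k$ extra variables (Theorem 2). No convexity, controllability, or transversality is needed. This also repairs the regularization of [1], which we show need not converge (Proposition 1).

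3. We compute the number of states required by rating curves and by conditional value-at-risk (Proposition 2). For scalar depths, we also determine the worst-case order of accuracy attainable with $k$ states (Theorem 3).

### B. Related Work

**State augmentation** for integral costs is classical; see [7] for its use with state constraints. Jones and Peet [10] give finite augmentations for a larger class of objectives in discrete time. Soner, Tissot-Daguette, and Zhang [11] take the entire occupation measure as the state. These works, like [1], [2], construct augmentations. Theorem 1 is a converse.

**Characterizations of additive statistics** occur in several fields. The Pitman–Koopman–Darmois theorem [12] derives exponential families from sufficient statistics of fixed dimension, under regularity assumptions. Weber [13] obtains a single integral from mixture-convexity assumptions on a risk measure. Our constraints have neither a product structure nor convexity. The closest argument is that of Li, Nguyen, and Woodruff [14], who convert streaming algorithms with insertions and deletions into linear sketches. We borrow their idea of taking a quotient by the differences that an algorithm cannot detect. Here deletions are unavailable, and the differences come from the Borsuk–Ulam theorem, as in the theory of nonlinear widths [15].

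**Discontinuous HJ equations** usually need conditions at the discontinuity to have unique solutions [17]. We avoid these by using a robustness margin as the payoff. Such margins are standard in temporal logic [19], and Chen et al. [9] use an order statistic as the margin of a cumulative-time requirement in discrete time. Our viscosity arguments follow Evans and Souganidis [6], with Ishii's treatment of discontinuous Hamiltonians [18].

## II. Problem Formulation

### A. System Dynamics and Game Structure

Fix a horizon $T>0$ and consider
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\boldsymbol a(s),\boldsymbol b(s)),\qquad \mathrm x(s)\in\mathbb R^n. \tag{1}$$
As in [1], $f$ is bounded, uniformly continuous, and Lipschitz in the state. The inputs of Players A and B are measurable and take values in nonempty compact sets $\mathbb A$ and $\mathbb B$. We write $\mathcal A_t$ for A's inputs on $[t,T]$ and $\Delta_t$ for B's non-anticipative strategies. The trajectory from $(t,x)$ is $\phi_{t,x}^{\boldsymbol a,\delta[\boldsymbol a]}$.

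The target is $\{g\le0\}$ and the hard constraint is $\{c_1\le0\}$. There are $q$ soft limits, given by the components of $c_2\le0$. The maps $g,c_1:[0,T]\times\mathbb R^n\to\mathbb R$ and $c_2:[0,T]\times\mathbb R^n\to\mathbb R^q$ are Lipschitz. A *game* is any choice of these data, with $T$ and $q$ fixed.

### B. Soft Constraints

Let $Y=[0,1]^q$, ordered componentwise, with largest element $\mathbf 1$. Let $\pi:\mathbb R^q\to Y$ clip each component to $[0,1]$. If the hard constraint set is compact, $c_2$ can be scaled so that no violation within it is clipped.

A *signal* is a measurable map $y:[0,T]\to Y$. The *violation signal* of a trajectory on $[0,\tau]$ equals $\pi(c_2(s,\mathrm x(s)))$ up to time $\tau$ and zero afterward. The *occupation measure* of $y$ assigns to each Borel subset of $Y\setminus\{0\}$ the time that $y$ spends in it.

**Definition 1.** An *order-independent soft constraint* is a nonempty proper subset $\mathcal K$ of the signals, called the acceptable signals, with the following properties.

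- **(S1)** Acceptability depends only on the occupation measure.
- **(S2)** If $y\in\mathcal K$ and $y'\le y$, then $y'\in\mathcal K$.
- **(S3)** $\mathcal K$ is closed under almost-everywhere convergence.
- **(S4)** For every $y\in\mathcal K$ and $\theta\in(0,1)$, there is $\eta\in(0,(1-\theta)T)$ such that the following signal is acceptable: $\theta y(s/\theta)$ on $[0,\theta T]$, then $\mathbf 1$ for a time $\eta$, then zero.

Property (S4) distinguishes soft from hard constraints. Once an acceptable pattern is made shorter and shallower, it leaves room for a brief excursion of any depth.

For $q=1$, let $T_y(p)$ be the time during which $y>p$. Three examples are:

- the *time budget* of [1]: $T_y(0)\le Q$, where $0<Q<T$;
- a *rating curve*: $T_y(p)\le Q(p)$ for all $p\in[0,1)$, where $Q:[0,1]\to(0,T)$ is nonincreasing and right-continuous;
- a *conditional value-at-risk (CVaR) bound*: the average of $y$ over its worst $Q$ time units is at most $\kappa$, where $0<Q<T$ and $0<\kappa<1$.

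### C. Reach-Avoid Problem and State Augmentation

A *history* is a trajectory of (1) on an interval $[0,t]$ with $t\le T$.

**Definition 2.** A history ending at $(t,x)$ is *winning for $\mathcal K$* if, for every $\delta\in\Delta_t$, there are $\boldsymbol a\in\mathcal A_t$ and $\tau\in[t,T]$ with the following properties. The continuation $\phi_{t,x}^{\boldsymbol a,\delta[\boldsymbol a]}$ satisfies $c_1\le0$ on $[t,\tau]$ and $g\le0$ at $\tau$, and the violation signal of the whole trajectory on $[0,\tau]$ lies in $\mathcal K$.

The requirement in [1] that the soft limit hold at time $\tau$ is recovered by replacing $g$ with $\max\{g,c_2\}$.

To cover approximate methods, let
$$\mathcal K^\epsilon=\Big\{y:\ \inf_{\bar y\in\mathcal K}\frac1T\int_0^T|y-\bar y|\,ds\le\epsilon\Big\}.$$
By (S3), $\mathcal K^0=\mathcal K$.

**Definition 3.** A *$k$-state augmentation with tolerance $\epsilon\ge0$* of a game is a map $\sigma$ from histories to $\mathbb R^k$ with the following properties. Call $(t,\mathrm x(t),\sigma(\mathrm x))$ the augmented state of a history on $[0,t]$.

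- **(A1)** If two histories have the same augmented state, so do their extensions by a common trajectory segment.
- **(A2)** If two histories have the same augmented state and one is winning for $\mathcal K$, the other is winning for $\mathcal K^\epsilon$.
- **(A3)** Let $\alpha_j$ be increasing piecewise-linear bijections of $[0,t]$ whose slopes tend uniformly to $1$. If $\mathrm x$ and all $\mathrm x\circ\alpha_j$ are histories, then $\sigma(\mathrm x\circ\alpha_j)\to\sigma(\mathrm x)$.

The augmentation is *exact* if $\epsilon=0$.

Properties (A1) and (A2) say that the augmented state supports dynamic programming. Some regularity must be added, since one real number can encode an entire history. Property (A3) asks only that a small change of pace have a small effect.

By a change of variables and Grönwall's inequality, (A3) holds for every filter $\dot{\mathrm z}=F(s,\mathrm z,\mathrm x)$ with a fixed initial value, where $F$ is bounded, uniformly Lipschitz in $(s,z)$, and merely Borel in $x$. It also holds for running maxima of functions of the state, and for clocks that are reset whenever the state visits a given set.

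## III. Limitation of the Existing Soft-Constrained Framework

For the time budget, [1] uses the value function
$$W(t,x,Q)=\sup_{\delta}\inf_{\boldsymbol a}\min_{\tau}\max\Big\{\max_{[t,\tau]}c_1,\ c_2(\tau),\ g(\tau),\ \int_t^\tau\mathbb I\{c_2>0\}\,ds-Q\Big\}.$$
Here $\mathbb I$ is the indicator, and all functions are evaluated along $\phi_{t,x}^{\boldsymbol a,\delta[\boldsymbol a]}$. The function actually computed is $W_\epsilon$, in which the indicator is replaced by the ramp $\min\{1,c_2^+/\epsilon\}$.

**Proposition 1.** *There are a game satisfying the standing assumptions of [1], a constant $\gamma>0$, and a nonempty open set of triples $(t,x,Q)$ on which $W\ge\gamma$ and $W_\epsilon\le-\gamma$ for every $\epsilon>0$.*

*Proof:* See Appendix A.

Thus the convergence statements in [1, Theorem 2, parts 3 and 4] need additional hypotheses. Arbitrarily shallow violations are nearly free under every ramp, although the true constraint charges them in full. Since the classification below produces discontinuous cost rates, a different treatment of discontinuities is needed.

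## IV. A Reachability Framework for Order-Independent Soft Constraints

### A. Classification

For a positive integer $M$, let $\mathcal I_M$ be the game with
$$\dot{\mathrm x}=\boldsymbol a\in[-M,M]^q,\qquad c_2(t,x)=x,\qquad g=c_1=-1,$$
and no disturbance.

**Theorem 1.** *Let $\mathcal K$ be an order-independent soft constraint and let $k\ge1$. The following are equivalent.*

1. *Every game has an exact $k$-state augmentation.*
2. *For every $M$ and every $\epsilon>0$, the game $\mathcal I_M$ has a $k$-state augmentation with tolerance $\epsilon$.*
3. *There are a set $\Sigma\subseteq\mathbb R^k$ and a map $\ell:Y\to[0,\infty)^k$, with $\ell(0)=0$ and nondecreasing lower semicontinuous components, such that*
$$\mathcal K=\Big\{y:\int_0^T\ell(y(s))\,ds\in\Sigma\Big\}. \tag{2}$$

*For the least such $k$, the representation can be chosen together with a closed convex cone $C\subset\mathbb R^k$, with nonempty interior, such that*
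$$\ell(p')-\ell(p)\in C\ \text{ whenever }p\le p',\qquad \Sigma-C\subseteq\Sigma. \tag{3}$$

*Proof:* See Appendix B.

We call the least such $k$ the *rank* of $\mathcal K$, and set it to $\infty$ if there is none.

The idea of the proof is that $k$ states cannot distinguish all members of a $(k+1)$-parameter family of short histories. Two indistinguishable histories yield an exchange of time between depths that does not affect acceptability. By order independence, this exchange can be repeated until it has macroscopic size. The exchanges that never matter therefore form a subspace of codimension at most $k$, and the budgets are coordinates on the quotient.

### B. A Lipschitz Value Function

Let $\mathcal K$ have finite rank $k$, with $\ell,\Sigma,C$ as in (2) and (3). Write $z\preceq z'$ if $z'-z\in C$. Extend $\ell$ to $\mathbb R^q$ as $\ell\circ\pi$. Fix $e$ in the interior of $C$ and set
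$$\psi(z)=\inf\{r\in\mathbb R:z-re\in\Sigma\}.$$
The vector $z$ represents the cost already spent, and $\psi(z)$ measures its excess over the allowance.

Given $z$, call a trajectory $\mathrm x$ on $[t,T]$ *$r$-feasible* if, for some $\tau\in[t,T]$,
$$\max\Big\{\max_{s\in[t,\tau]}c_1(s,\mathrm x(s)),\ g(\tau,\mathrm x(\tau)),\ \psi\Big(z+\int_t^\tau\ell\big(c_2(s,\mathrm x(s))-r\mathbf 1\big)ds\Big)\Big\}\le r.$$
Every limit is relaxed by $r$, including the threshold at which costs are charged. Define
$$V(t,x,z)=\sup_{\delta\in\Delta_t}\inf_{\boldsymbol a\in\mathcal A_t}\inf\big\{r:\phi_{t,x}^{\boldsymbol a,\delta[\boldsymbol a]}\text{ is $r$-feasible}\big\}. \tag{4}$$

Let $G(t,x,z)=\max\{g(t,x),\psi(z)\}$ and $H(t,x,\xi)=\min_{a\in\mathbb A}\max_{b\in\mathbb B}\xi\cdot f(t,x,a,b)$. The associated HJI-VI is
$$0=\max\Big\{c_1-V,\ \min\Big[G-V,\ \frac{\partial V}{\partial t}+H\Big(t,x,\frac{\partial V}{\partial x}\Big)+\ell(c_2-V\mathbf 1)\cdot\frac{\partial V}{\partial z}\Big]\Big\}, \tag{5}$$
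with $V=\max\{c_1,G\}$ at $t=T$.

To define viscosity solutions, put $\ell^\pm(c)=\lim_{\eta\downarrow0}\ell(c\pm\eta\mathbf 1)$. Consider a continuous $u$, a $C^1$ test function $\varphi$, and a point with $0<t<T$. Evaluate the right side of (5) with the value of $u$ and the derivatives of $\varphi$. For a *subsolution*, the result with $\ell^+$ must be nonnegative at local maxima of $u-\varphi$. For a *supersolution*, the result with $\ell^-$ must be nonpositive at local minima. A *solution* is both and satisfies the terminal condition.

**Theorem 2.** *For every order-independent soft constraint of finite rank and every game, the following hold.*

1. *$V$ is Lipschitz on $[0,T]\times\mathbb R^n\times\mathbb R^k$.*
2. *For a history ending at $(t,x)$, let $z=\int_0^t\ell(c_2(s,\mathrm x(s)))\,ds$. The history is winning if $V(t,x,z)<0$, and is not winning if $V(t,x,z)>0$.*
3. *$V$ is the unique Lipschitz viscosity solution of (5).*
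4. *Let $\ell_\epsilon(c)$ be the average of $\ell(c-u)$ over $u\in[0,\epsilon]^q$. Equation (5) with the Lipschitz rate $\ell_\epsilon$ has a unique Lipschitz viscosity solution $V_\epsilon$, and $V_\epsilon\le V\le V_\epsilon+\epsilon$ everywhere.*

*Proof:* See Appendix C.

Uniqueness comes from the appearance of $V$ inside $\ell$. If a subsolution exceeds a supersolution, their thresholds differ by a fixed amount. This difference outweighs the discontinuity when nearby points are compared.

The sets $\{V_\epsilon<-\epsilon\}$ contain only winning states, and their union is $\{V<0\}$. The zero level set is left undecided; see [8] for level-set theorems under hard constraints. That set can have positive measure. However, $V-r$ is the value when all limits are relaxed by $r$, and $\{V=r\}$ is null for all but countably many $r$.

### C. Approximation with Finitely Many States

If the rank is infinite, Theorem 1 shows that no fixed number of states attains every tolerance in every game. Time budgets still attain the best worst-case order of accuracy.

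**Theorem 3.** *Let $q=1$ and $k\ge1$.*

1. *For every order-independent soft constraint and every game, the times spent above the depths $0,1/k,\dots,(k-1)/k$ form an augmentation with tolerance $1/k$.*
2. *Let $T=1$ and let $\mathcal K$ be the rating curve $Q(p)=(2-p)/4$. If $M\ge240k^2$, every $k$-state augmentation of $\mathcal I_M$ has tolerance at least $1/(1600k)$.*

*Proof:* See Appendix D.

## V. Examples

### A. The Violation-Time Budget

For the problem of [1], take $\ell(c)=\mathbb I\{c>0\}$ and $\psi(z)=z-Q$. In terms of the remaining budget $\zeta=Q-z$, equation (5) becomes
$$0=\max\Big\{c_1-V,\ \min\Big[\max\{c_2,-\zeta,g\}-V,\ \frac{\partial V}{\partial t}+H-\mathbb I\{c_2>V\}\frac{\partial V}{\partial\zeta}\Big]\Big\}.$$
One solution covers all budgets. The smoothed rate $\ell_\epsilon$ is exactly the ramp of [1]. Hence replacing $c_2$ by $c_2-V$ inside that ramp gives an equation with uniform error at most $\epsilon$.

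### B. Rating Curves and Conditional Value-at-Risk

**Proposition 2.** *The rating curves and CVaR bounds of Section II-B satisfy Definition 1. The rank of a rating curve is the number of values that $Q$ takes on $[0,1)$, and is infinite if there are infinitely many. Every CVaR bound has infinite rank.*

*Proof:* See Appendix E.

A standard with three distinct duration limits therefore needs three states. A CVaR bound is a single convex inequality, yet no finite number of states tracks it in all games.

The latter fact is consistent with the formula $\min_\lambda\{\lambda+Q^{-1}\int(y-\lambda)^+ds\}$ of Rockafellar and Uryasev [20]. Fixing $\lambda$ gives a sufficient condition with one budget, but the minimizing $\lambda$ depends on the future of the signal.

## VI. Conclusion

For the soft constraints of Definition 1, the least number of auxiliary states that works for all games equals the least number of budgets that expresses the constraint. When this number is finite, the game has a Lipschitz value function characterized by one HJI-VI, even if the cost rates are discontinuous.

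The classification does not cover order-dependent metrics such as sliding windows and rechargeable budgets, peak-dependent metrics that violate (S4), or auxiliary states driven by control inputs of their own. These cases remain for future work.

## Appendix

### A. Proof of Proposition 1

Let $T=7$ and $\mathbb A=\{-1,1\}\times[-1,1]$, with no disturbance, and let
$$\dot x_1=a_1,\qquad \dot x_2=(1-t)^+a_2+(t-1)^+\min\{|x_1|,1\}.$$
The hard set is $[-2,2]^2$ and the target is $[-1,1]^2+(10(6-t)^+,0)$. The soft set is $[-2,2]\times[l(t),u(t)]$, where
$$l(t)=-\min\{1,\operatorname{dist}(t,[2,3])\},\qquad u(t)=\min\{1,\operatorname{dist}(t,[4,5])\}.$$
These sets are compact and vary in a Lipschitz manner. Let $c_1,g,c_2$ be their signed distances as in [1]. Consider
$$\tfrac14<t<\tfrac12,\qquad |x_1|<\tfrac12,\qquad |x_2|<\tfrac18,\qquad \tfrac14<Q<\tfrac34.$$

Up to time $5$ the target and the hard set are disjoint. By compactness, stopping by then gives a payoff bounded below by a positive constant.

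Since $|\dot x_1|=1$ almost everywhere, the zeros of $x_1$ form a null set. Hence $x_2$ is strictly increasing on $[1,7]$, and either $x_2<0$ on $[2,3)$ or $x_2>0$ on $[4,5]$. Stopping after time $5$ therefore incurs a violation time of at least $1$ and a payoff of at least $1/4$. This proves the bound on $W$.

Player A can steer $x_2$ to zero at time $1$. It can also bring $x_1$ to zero before then and keep $|x_1|\le\eta$ afterward by switching. Then $0\le x_2\le18\eta$ on $[1,7]$, so the integral of the ramp is $O(\eta/\epsilon)$. With $\tau=6.5$, the other terms of the payoff are below a negative constant independent of $\epsilon$ and of small $\eta$. Letting $\eta\to0$ proves the bound on $W_\epsilon$. ∎

### B. Proof of Theorem 1

Clearly 1) implies 2). If 3) holds, set $\sigma(\mathrm x)=\int_0^t\ell(y(s))\,ds$, where $y$ is the violation signal of the history. This satisfies (A1) and (A2) with $\epsilon=0$.

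When $c_2$ does not depend on time, (A3) follows from
$$\int_0^t\ell(y(\alpha_j(s)))\,ds=\int_0^t\ell(y(s))\,(\alpha_j^{-1})'(s)\,ds.$$
When $c_2$ depends on time, we adopt the usual convention that the clock is one of the coordinates of the state in (1), which reduces to the previous case. This convention is part of statement 1). It is needed because a discontinuous rate along a moving boundary need not satisfy (A3) otherwise. It plays no role in the converse, since $\mathcal I_M$ is time-invariant.

It remains to derive 3) and (3) from 2).

*Notation.* Let $K$ be the set of occupation measures of acceptable signals. Let $E$ be the vector space of finitely supported signed measures on $Y\setminus\{0\}$, with the total variation norm. Write $[p]$ for the unit mass at $p$, with $[0]=0$, and write $[S]=\sum_{p\in S}[p]$. Put
$$\mathcal M=\{m\in E:m\ge0,\ \|m\|<T\},\qquad \mathcal P=\{m\in\mathcal M:m(\mathbf 1)>0\}.$$
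We use two consequences of (S1)–(S3).

- **(F1)** A measure in $K$ stays in $K$ if mass is removed or moved to smaller points.
- **(F2)** A limit of measures in $K$ supported on one finite set lies in $K$.

For (F2), realize the measures by step signals that visit the points in a fixed order. These signals converge almost everywhere.

*Step 1: The cone of removable directions.* Define
$$\mathcal D=\{v\in E:\ m-sv\in K\text{ whenever }m\in K\cap\mathcal P,\ s\ge0,\ m-sv\in\mathcal M\}.$$
This is a cone. By (F1), it contains $[p']-[p]$ for all $p\le p'$.

To test whether $v\in\mathcal D$, take $m$ and $s$ as in the definition. Take $\theta\in(0,1)$ and any finite $S\subset Y\setminus\{0\}$ containing the supports of $m$ and $v$. Set
$$\eta=\frac{(1-\theta)m(\mathbf 1)}{|S|+1},\qquad m^0=\theta m+\eta[S],\qquad m^1=m^0-\theta sv. \tag{6}$$
These measures have three properties.

- **(P1)** Every measure on the segment $[m^0,m^1]$ has weight at least $\eta$ at each point of $S$, and mass less than $T-\eta$.
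- **(P2)** $m^0+\rho\in K$ for every occupation measure $\rho$ of mass at most $\eta$. Indeed, (F1) lets us convert the mass $(1-\theta)m(\mathbf 1)$ at $\mathbf 1$ into $\eta[S]+\rho$.
- **(P3)** If $m^1\in K$ for every $\theta$, then $m-sv\in K$. Indeed, (F1) gives $\theta(m-sv)\in K$, and (F2) applies.

Suppose $v=v'+v''$ with $v',v''\in\mathcal D$, and let $S$ also contain their supports. Starting from $m^0\in K$, alternately subtract $\theta sv'/J$ and $\theta sv''/J$. For large $J$, (P1) keeps all intermediate measures in $\mathcal P$, so they all lie in $K$. After $2J$ steps we reach $m^1$. By (P3), $v\in\mathcal D$, so $\mathcal D$ is convex.

Suppose next that $v_j\in\mathcal D$ converge to $v$ and have supports in one finite set, which we include in $S$. For large $j$, the measure $m^0-\theta sv_j$ lies in $\mathcal P$, hence in $K$. By (F2) and (P3), $v\in\mathcal D$. Thus $\mathcal D$ meets every finite-dimensional subspace in a closed set.

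*Step 2: The subspace $\mathcal N=\mathcal D\cap(-\mathcal D)$ has codimension at most $k$.* Let $U\subset E$ be a subspace of dimension $k+1$, supported on a finite set $S_0$. It suffices to find a nonzero element of $U\cap\mathcal N$.

Each $\mathcal K^\epsilon$ satisfies (S2): if $y'\le y$ and $\bar y\in\mathcal K$, then $\min\{y',\bar y\}\in\mathcal K$ is at least as close to $y'$ as $\bar y$ is to $y$. In $\mathcal I_M$ one may stop at any time. Hence a history of $\mathcal I_M$ is winning for $\mathcal K^\epsilon$ exactly when its own violation signal lies in $\mathcal K^\epsilon$.

A *tour* of a finite set starts at $0$, visits its points in a fixed order, and returns to $0$. Each straight segment is traversed at constant velocity in time $1/M$, and the tour rests at each point for a prescribed time. Tours are trajectories of $\mathcal I_M$.

For $u\in U$ with $\|u\|=1$, let $\mathrm x_u$ be the tour of $S_0$ with rest times $(2+u(p))/M$, followed by a rest at $0$ of length $(2-\sum_pu(p))/M$. Every rest lasts at least $1/M$. All these histories end at $0$ at time $3(|S_0|+1)/M$, which is less than $T$ for large $M$.

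Fix such an $M$, and let $\sigma_i$ be an augmentation with tolerance $1/i$. By (A3), $u\mapsto\sigma_i(\mathrm x_u)$ is a continuous map from a $k$-sphere to $\mathbb R^k$. By the Borsuk–Ulam theorem, every such map identifies two antipodal points. So there is $u^i$ with
$$\sigma_i(\mathrm x_{u^i})=\sigma_i(\mathrm x_{-u^i}).$$
Pass to a subsequence with $u^i\to u_M$.

Let $S\supseteq S_0$ be finite. Let $\rho_M$ be the occupation measure of the moving parts of one tour of $S_0$ and one tour of $S$. Its mass is at most $2(|S|+1)/M$. Let $\mu$ be supported on $S$, with
$$\mu(p)\ge3/M\ \ (p\in S),\qquad \|\mu\|\le T-4(|S|+1)/M. \tag{7}$$
We claim that
$$\rho_M+\mu\in K\quad\Longrightarrow\quad\rho_M+\mu\pm2u_M/M\in K. \tag{8}$$

Extend $\mathrm x_{\mp u^i}$ by the tour of $S$ with rest times $\mu-(2[S_0]\mp u^i)/M$. By (7), these times are nonnegative and the extended history ends by time $T$. Its occupation measure is $\rho_M+\mu$, so it is winning. By (A1) and (A2), the same extension of $\mathrm x_{\pm u^i}$ has its violation signal in $\mathcal K^{1/i}$.

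As $i\to\infty$, these signals converge uniformly to a signal with occupation measure $\rho_M+\mu\pm2u_M/M$. The limit lies in $\mathcal K^0=\mathcal K$, which proves (8).

Now let $M\to\infty$ along a subsequence with $u_M\to v$. Then $v\in U$ and $\|v\|=1$. Note that $v$ does not depend on $S$ or $\mu$.

To show $v\in\mathcal D$, use (6) with $S\supseteq S_0$. For large $M$, (P2) gives $\rho_M+m^0\in K$. Apply (8) with the minus sign $\lfloor\theta sM/2\rfloor$ times. The successive measures $\mu=m^0-2ju_M/M$ lie within $\theta s\|u_M-v\|$ of $[m^0,m^1]$, so (P1) ensures (7) for large $M$.

Remove $\rho_M$ by (F1) and let $M\to\infty$. By (F2), $m^1\in K$, so $v\in\mathcal D$. The plus sign in (8) gives $-v\in\mathcal D$ in the same way. Hence $v\in\mathcal N$.

*Step 3: The cost rates.* Let $\Lambda:E\to\mathbb R^d$ be a linear surjection with kernel $\mathcal N$, where $d\le k$. Set $C=\Lambda\mathcal D$, and let $\preceq$ be the order it defines. Since $\mathcal D+\mathcal N=\mathcal D$, we have $\mathcal D=\Lambda^{-1}(C)$.

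The convex cone $C$ is closed, as one sees by restricting $\Lambda$ to a finite-dimensional complement of $\mathcal N$ and using Step 1. Also $C\cap(-C)=\{0\}$. Its dual cone therefore has nonempty interior and contains a basis. Taking that basis as coordinates, we may assume $C\subseteq[0,\infty)^d$.

Since $[\mathbf 1]\pm[p]\in\mathcal D$, we have $\|v\|[\mathbf 1]+v\in\mathcal D$ for every $v\in E$. Hence $\Lambda[\mathbf 1]$ is an interior point of $C$.

Put $\lambda(p)=\Lambda[p]$. Then $\lambda(0)=0$, and $\lambda$ is nondecreasing for $\preceq$, hence also componentwise. Define
$$\ell(p)=\lim_{\theta\uparrow1}\lambda(\theta p).$$
This map is bounded, vanishes at $0$, and is nondecreasing for $\preceq$. If $p_j\to p$ and $\theta<1$, then eventually $p_j\ge\theta p$, so $\ell(p_j)\succeq\lambda(\theta^2p)$. Thus the components of $\ell$ are lower semicontinuous.

*Step 4: Passage to arbitrary signals.* Set
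$$\Sigma_0=\Lambda(K\cap\mathcal P)-C,\qquad \Sigma=\{w:\theta w\in\Sigma_0\text{ for all }\theta\in(0,1)\}.$$
Then $\Sigma-C\subseteq\Sigma$. Since $\mathcal D=\Lambda^{-1}(C)$, the definition of $\mathcal D$ gives
$$m\in\mathcal M,\ \ \Lambda m\in\Sigma_0\quad\Longrightarrow\quad m\in K. \tag{9}$$

Fix a signal $y$ and put $w=\int_0^T\ell(y)\,ds$. For $j\ge2$, let $\theta_j=1-1/j$. Let $R_j(p)$ be $\theta_jp$ with each component rounded down to a multiple of $1/j$. For each $p$ and $\theta<1$, eventually $\theta p\le R_j(p)\le\theta_jp$. Hence $\lambda(R_j(p))\to\ell(p)$, and always $\lambda(R_j(p))\preceq\ell(p)$.

Let $m_j\in E$ be the occupation measure of $R_j\circ y$, and let $w_j=\Lambda m_j$. Integration and dominated convergence give
$$0\preceq w_j\preceq w,\qquad w_j\to w.$$

Suppose $w\in\Sigma$. Then $\theta w_j\in\Sigma_0$ for every $\theta\in(0,1)$, so $\theta m_j\in K$ by (9). By (F2), $R_j\circ y\in\mathcal K$. By (S3), $y\in\mathcal K$.

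Conversely, suppose $y\in\mathcal K$. By (S4) with $\theta_j$, followed by (S2), there is $\eta_j>0$ with $\theta_jm_j+\eta_j[\mathbf 1]\in K\cap\mathcal P$. Hence $\theta_jw_j\in\Sigma_0$.

The set $I=\{u:-w\preceq u\preceq w\}$ is convex and symmetric, so it is a neighborhood of $0$ in its linear span. The vectors $w-\theta_jw_j$ lie in $I$ and tend to $0$. For each $\theta\in(0,1)$ they therefore eventually lie in $(1-\theta)I$, which gives $\theta w\preceq\theta_jw_j$. Thus $\theta w\in\Sigma_0$, and $w\in\Sigma$.

This proves (2) and (3) with $d$ budgets. We have $d\ge1$ because $\mathcal K$ is nonempty and proper. Adding zero components gives 3), and $d=k$ when $k$ is least. ∎

### C. Proof of Theorem 2

Since $\Sigma$ is nonempty and proper and $e$ is interior to $C$, property (3) makes $\psi$ finite and nondecreasing for $\preceq$. Moreover,
$$\psi(z+se)=\psi(z)+s,\qquad \{\psi<0\}\subseteq\Sigma\subseteq\{\psi\le0\}.$$
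If $C$ contains the ball of radius $\varrho$ about $e$, then $z\preceq z'+|z-z'|e/\varrho$. Hence $\psi$ is Lipschitz.

By monotonicity, an $r$-feasible trajectory is $r'$-feasible for all $r'>r$. Also $V$ is nondecreasing in $z$ for $\preceq$, and
$$c_1\le V\le\max\{c_1,G\}, \tag{10}$$
with equality on the right at $t=T$. Let $B$ bound the Euclidean norm of $(f,\ell)$.

**Lemma 1.** *Fix $P=(t,x,z)$, $r\in\mathbb R$, and $0<h\le T-t$. Let $P^r(s)=(s,\mathrm x(s),\mathrm z(s))$ start at $P$ and follow (1) and $\dot{\mathrm z}=\ell(c_2-r\mathbf 1)$.*

*(a) Suppose a constant input $a_0$ ensures, for every $\boldsymbol b$, that $c_1\le r$ on $[t,t+h]$ and $V(P^r(t+h))<r$. Then $V(P)\le r$.*

*(b) Suppose a Borel map $\beta:\mathbb A\to\mathbb B$ ensures, for every $\boldsymbol a$ and $\boldsymbol b=\beta\circ\boldsymbol a$, that $\max\{c_1,G\}>r$ on $[t,t+h]$ and $V(P^r(t+h))>r$. Then $V(P)\ge r$.*

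*Proof.* (a) Given $\delta$, play $a_0$ until $t+h$. By non-anticipativity, this determines $P^r(t+h)$ and a strategy in $\Delta_{t+h}$. Against that strategy there is an $r$-feasible continuation. The concatenation is $r$-feasible.

(b) Let B use $\beta$ until $t+h$. From the point reached, let B use a strategy against which no continuation is $r$-feasible. The combined strategy is non-anticipative. Stopping times $\tau\le t+h$ fail by the first hypothesis, and later ones fail by the choice of continuation. ∎

**1)** Under the same inputs, trajectories from $x$ and $x'$ remain within a fixed multiple of $|x-x'|$. So $g$, $c_1$, and each component of $c_2$ differ along them by at most $L|x-x'|$, for a constant $L$. Suppose the first is $r$-feasible for $z$, and set
$$r'=r+L|x-x'|+\operatorname{Lip}(\psi)|z-z'|.$$
Then $c_2-r'\mathbf 1$ along the second trajectory is at most $c_2-r\mathbf 1$ along the first. The second is therefore $r'$-feasible for $z'$. Thus $V$ is Lipschitz in $(x,z)$, uniformly in $t$.

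Next let $P'=(t+h,x,z)$. For any inputs and any $r$, the point $P^r(s)$ stays within $(1+B)h$ of $P'$ on $[t,t+h]$. Take a sufficiently large constant $L'$. By (10) and the preceding estimate, Lemma 1(a) applies with $r=V(P')+L'h$, and Lemma 1(b) applies with $r=V(P')-L'h$. Hence $|V(P)-V(P')|\le L'h$.

**2)** If $V<0$, every $\delta$ admits an $r$-feasible trajectory with $r<0$. Since $\ell(c_2)\preceq\ell(c_2-r\mathbf 1)$, its true total cost has $\psi<0$ and lies in $\Sigma$. By (2), the history is winning. Conversely, a winning history admits a $0$-feasible trajectory against every $\delta$, so $V\le0$.

**3)** *Existence.* Let $V-\varphi$ have a local extremum at $P=(t,x,z)$, normalized so that $V(P)=\varphi(P)=r_0$. Write $\nabla\varphi(P)=(\xi_t,\xi_x,\xi_z)$. For either type of extremum, monotonicity of $V$ gives
$$\xi_z\cdot w\ge0\qquad(w\in C). \tag{11}$$
Thus $c\mapsto\xi_z\cdot\ell(c)$ is nondecreasing. Put $\bar c=c_2(t,x)-r_0\mathbf 1$ and
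$$\mathcal L^\pm=\xi_t+H(t,x,\xi_x)+\xi_z\cdot\ell^\pm(\bar c).$$
For $r=r_0+O(h)$, uniformly in the inputs,
$$\varphi(P^r(t+h))=r_0+\int_t^{t+h}\big[\xi_t+\xi_x\cdot f(t,x,\boldsymbol a,\boldsymbol b)+\xi_z\cdot\ell(c_2(s,\mathrm x(s))-r\mathbf 1)\big]ds+o(h). \tag{12}$$
The argument of $\ell$ is $\bar c+O(h)$. Hence the last term of the integrand lies between $\xi_z\cdot\ell^-(\bar c)-o(1)$ and $\xi_z\cdot\ell^+(\bar c)+o(1)$.

Suppose the subsolution inequality fails at a local maximum. Then $c_1(P)<r_0$, so $G(P)\ge r_0$ by (10), and therefore $\mathcal L^+=-2\theta<0$. Let $a_0$ attain the minimum in $H$, and set $r=r_0-\theta h$. For small $h$, (12) verifies the hypotheses of Lemma 1(a). This gives $V(P)<r_0$, a contradiction.

Suppose the supersolution inequality fails at a local minimum. By (10), $G(P)>r_0$ and $\mathcal L^-=3\theta>0$. Compactness and continuity give a finite-valued Borel map $\beta$ with
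$$\xi_x\cdot f(t,x,a,\beta(a))\ge H(t,x,\xi_x)-\theta\qquad(a\in\mathbb A).$$
Set $r=r_0+\theta h$. For small $h$, (12) verifies the hypotheses of Lemma 1(b). This gives $V(P)>r_0$, again a contradiction.

*Uniqueness.* Let $u$ and $v$ be Lipschitz solutions, one of which is $V$. It suffices to show $u\le v$. Define
$$\chi(t,x,z)=\exp(-(B+1)t)\,(1+|x|^2+|z|^2)+1/t.$$
Then $\partial_t\chi+B|\nabla_{x,z}\chi|\le-\gamma$, where $\gamma=\exp(-(B+1)T)$.

If $u\le v$ fails, choose $\nu>0$ with $\theta:=\sup(u-v-\nu\chi)>0$. For small $\eta>0$, let $(P,P')$ maximize
$$u(P)-v(P')-\nu\chi(P)-\frac{|P-P'|^2}{2\eta}.$$
The growth of $\chi$ ensures that a maximizer exists, and that $P$ stays in a compact subset of $\{t>0\}$. The vector $\xi=(P-P')/\eta$ has norm at most $2\operatorname{Lip}(v)$, and $u(P)-v(P')\ge\theta$. Since $u=v$ at time $T$, both points have times in $(0,T)$ for small $\eta$.

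The supersolution inequality gives $c_1(P')\le v(P')$. Hence $c_1(P)<u(P)$ for small $\eta$. The subsolution inequality now gives $G(P)\ge u(P)$, and so $G(P')>v(P')$. The two viscosity inequalities therefore reduce to
$$\begin{aligned}
\xi_t+\nu\partial_t\chi+H(t,x,\xi_x+\nu\nabla_x\chi)+l\cdot(\xi_z+\nu\nabla_z\chi)&\ge0,\\
\xi_t+H(t',x',\xi_x)+l'\cdot\xi_z&\le0,
\end{aligned}$$
where $l=\ell^+(c_2(P)-u(P)\mathbf 1)$ and $l'=\ell^-(c_2(P')-v(P')\mathbf 1)$.

For small $\eta$,
$$c_2(P)-u(P)\mathbf 1\le c_2(P')-v(P')\mathbf 1-\tfrac\theta2\mathbf 1.$$
It follows that $l\preceq l'$, whatever the discontinuities of $\ell$.

If $u=V$, then (11) lets us replace $l$ by $l'$ in the first inequality. If $v=V$, it lets us replace $l'$ by $l$ in the second. In either case, subtraction gives
$$\nu\gamma\le H(t,x,\xi_x)-H(t',x',\xi_x).$$
The right side tends to zero with $\eta$, because $\xi$ is bounded and $f$ is uniformly continuous. This is a contradiction.

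**4)** The proofs of 1) and 3) use only that the rate is bounded, Borel, and nondecreasing for $\preceq$. They apply to $\ell_\epsilon$, so $V_\epsilon$ is given by (4) with this rate. We have
$$\ell(c-\epsilon\mathbf 1)\preceq\ell_\epsilon(c)\preceq\ell(c).$$
Thus $r$-feasibility for $\ell$ implies $r$-feasibility for $\ell_\epsilon$, which implies $(r+\epsilon)$-feasibility for $\ell$. ∎

### D. Proof of Theorem 3

**1)** Properties (A1) and (A3) hold as at the start of Appendix B, with the same convention for moving limits. Define $R(0)=0$ and $R(p)=(i-1)/k$ on $((i-1)/k,i/k]$.

Take two histories with the same augmented state, and any common continuation. Let $y$ and $y'$ be the resulting violation signals. Then $R\circ y$ and $R\circ y'$ have the same occupation measure. If $y\in\mathcal K$, then $R\circ y\in\mathcal K$ by (S2), and so $R\circ y'\in\mathcal K$ by (S1). Hence $y'\in\mathcal K^{1/k}$. Any winning response for the first history therefore wins for $\mathcal K^{1/k}$ after the second.

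**2)** Put $N=2k$, $p_i=i/N$, and $\eta=1/(20N)$. We use the parametrization of Hobby and Rice [16]. Given $\omega\in\mathbb R^{k+1}$ with $\sum_j|\omega_j|=N$, divide $[0,N]$ into consecutive intervals of lengths $|\omega_j|$. Let $\chi_\omega$ equal $\operatorname{sgn}\omega_j$ on the $j$th interval, and set
$$s_i(\omega)=\int_{i-1}^i\chi_\omega\quad(1\le i\le N),\qquad s_{N+1}=0.$$
The map $\omega\mapsto s(\omega)$ is continuous and odd. Since there are at most $k$ sign changes, at least $k$ of the $s_i$ equal $\pm1$.

Let $\mathrm x_\omega$ be the tour of $p_1,\dots,p_N$ with rest times $\eta(3+s_i-s_{i+1})\in[\eta,5\eta]$, followed by a rest at $0$ of length $\eta(2-s_1)$. Its duration is independent of $\omega$. By (A3) and the Borsuk–Ulam theorem, some $\mathrm x_\omega$ and $\mathrm x_{-\omega}$ have the same augmented state. Exchanging them if necessary, assume that $s_i(\omega)=1$ for at least $k/2$ indices.

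Extend $\mathrm x_{-\omega}$ by a second tour, so that the total rest time is $5\eta=1/(4N)$ at each $p_i<1$ and $1/4-\eta$ at $p_N=1$. The total rest time at depths at least $p_i$ is then $Q(p_i)-\eta$. The two tours spend $2(N+1)/M\le\eta$ in motion. The extended history thus ends before time $1$ and is acceptable.

Let $y$ be the violation signal of the same extension of $\mathrm x_\omega$. If $s_i(\omega)=1$, then for $p\in[p_{i-1},p_i)$,
$$T_y(p)\ge Q(p_i)+\eta=Q(p)+\eta-(p_i-p)/4.$$
Each such interval contributes at least $2\eta^2$ to $\int_0^1(T_y-Q)^+dp$. For every $\bar y\in\mathcal K$, the layer-cake formula gives
$$\int_0^1|y-\bar y|\,ds\ge\int_0^1(T_y(p)-Q(p))^+dp\ge k\eta^2=\frac1{1600k}.$$
By (A1) and (A2), the tolerance is at least this large. ∎

### E. Proof of Proposition 2

Both types of constraint accept $y=0$, reject $y=1$, and satisfy (S1) and (S2). Property (S3) follows from Fatou's lemma for rating curves, and from continuity in $L^1$ for CVaR.

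The signal in (S4) spends at most $\theta Q(p)+\eta$ above $p$ in the first case. Its CVaR is at most $\theta\kappa+\eta/Q$ in the second. Both are within the limits for small $\eta$, since $Q(p)\ge Q(1)>0$ and $\kappa>0$.

*Rating curves.* If $Q$ takes $N$ values on $[0,1)$, it suffices to check $T_y\le Q$ at the left endpoints of its $N$ steps. So the rank is at most $N$.

Conversely, suppose $Q$ takes at least $N$ values on $[0,1)$. By right-continuity, there are $0<p_1<\dots<p_N<1$ such that the numbers $Q_i=\inf_{p<p_i}Q(p)$ strictly decrease. A measure on these points is acceptable exactly when $m([p_i,1])\le Q_i$ for all $i$. The measure $m^*$ that makes all these inequalities tight has positive weights and mass less than $T$.

If (2) held with fewer than $N$ budgets, some nonzero signed measure $v$ on these points would satisfy $\int\ell\,dv=0$. Then $m^*\pm sv$ would both be acceptable for small $s>0$. This forces $v([p_i,1])=0$ for all $i$, so $v=0$, a contradiction.

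*CVaR bounds.* Suppose (2) holds with $k$ budgets. Choose any $0<p_1<\dots<p_N<\kappa$, and let $S=\{p_1,\dots,p_N,1\}$. Whenever $m((p_i,1])<Q<m([p_i,1])$, the CVaR of $m$ equals
$$p_i+\frac1Q\int(p-p_i)^+\,dm. \tag{13}$$

For each $i$, there is such an $m$, with positive weights on all of $S$, for which (13) equals $\kappa$. To construct it, give very small weights to the $p_j$ with $j\ne i$. Choose the weight at $1$ to make (13) equal $\kappa$; this weight is close to $Q(\kappa-p_i)/(1-p_i)\in(0,Q)$. Finally, choose the weight at $p_i$ so that the total mass is $(Q+T)/2$.

Let $v$ be supported on $S$ with $\int\ell\,dv=0$. Then $m\pm sv$ are both acceptable for small $s>0$, so (13) gives $\int(p-p_i)^+dv=0$. Hence, on $S$, each function $(p-p_i)^+$ lies in the span of the components of $\ell$. These $N$ functions are linearly independent on $S$, so $k\ge N$. Since $N$ is arbitrary, the rank is infinite. ∎
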